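# What the Prediction Loss Certifies for Bounded Hamiltonian Models: Energy Balance, Spurious Inertia, and Safe Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based safety guarantees for learned robot models assume a uniform bound on the model error, whereas training delivers only a small mean-square prediction loss. This paper determines what that loss certifies. We consider a smooth mechanical system on a closed manifold, such as $SE(3)$ with periodic positions. The data are noise-free, have a short sampling step, excite all inputs, and cover all configurations and a large enough ball of velocities. The learned mass matrix, its inverse, the potential, and the input matrix are bounded in value, but their derivatives are unrestricted. We prove that a model with small loss $\mathcal L$ is within $O(\sqrt{\mathcal L})$ of a *storage model*, whose energy obeys an exact power balance along the true system. The distance is $L^2$ for mass and potential and $H^{-1}$ for the input matrix, and the exponent is optimal. As the loss vanishes, every limit is a storage model with the true phase-space volume up to scale. Conversely, every such model is a limit once the value bound is enlarged by an absolute factor. In particular, a rigid body with inertia $\mathbf J$ can be fitted arbitrarily well by models whose inertia converges to any positive definite $a\mathbf J+b\mathbf J^2$. Even so, for a fully actuated body and small loss, a passivity-based controller built from the smoothed model safely follows, at low speed, every path with clearance of order $\mathcal L^{\kappa/2}$, for any $\kappa<1$.

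**Index terms:** physics-constrained learning, identifiability, passivity, safe learning for control

## I. Introduction

Energy is a natural safety certificate for a mechanical system, since a robot with too little energy cannot reach an obstacle. Using a *learned* energy in this way raises two questions: what training reveals about the energy, and whether that is enough for control.

The first question arises for all Hamiltonian and Lagrangian networks [2]–[5]. Because momenta are not measured, the methods of [1], [4], [5] learn a mass matrix together with a potential and an input matrix, by minimizing the mean-square error of predicted configurations and velocities. Existing theory covers other situations. Chen et al. [6] bound the error of a learned Hamiltonian using a loss on its gradient in known canonical coordinates. Hu et al. [7] and Offen [8] prove convergence of kernel estimators, whose regularizers control the derivatives of the learned function. A trained network usually has no useful derivative bound, although its vector field is made of derivatives. Experiments also suggest that predicting well and recovering the physical energy are separate matters [9].

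Symplectic geometry indicates that the choice of loss should matter. If metrics and their geodesic flows both converge uniformly, the limit flow is the geodesic flow of the limit metric [10, Thm. 6.1]. In measure or in $L^p$, other forms of symplectic rigidity are known to fail [11], [12]. Those flexibility results use arbitrary Hamiltonians, while a learned mechanical Hamiltonian is quadratic in the momentum.

The second question was taken up by Li, Duong, and Atanasov [1]. They combine a learned $SE(3)$ Hamiltonian with energy shaping and a reference governor, and prove safety when the model error acts as a disturbance with a given uniform bound. They suggest estimating this bound from a Bayesian posterior, and Bayesian guarantees for learned energies are developed in [13]. To our knowledge, no earlier result derives the power balance of the learned energy from the trajectory loss without controlling the derivatives of the model.

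This paper makes three **contributions**. They concern models bounded in value on a closed configuration manifold, under the data and sampling assumptions of Sec. II.

1. The loss certifies the power balance of the learned energy at the optimal rate, with constants independent of all derivatives of the model (Thm. 1). This holds for any number of actuators.
2. In the limit, the loss certifies power balance and phase-space volume and nothing else, up to an absolute factor in the value bound (Thm. 2). For a non-spherical rigid body it does not identify the inertia, even up to scale, and it cannot make the disturbance of [1] small.
3. What is certified suffices for safe navigation of a fully actuated rigid body. The disturbance assumption of [1] can be replaced by a measured validation loss (Thm. 3 and Cor. 1).

The first proof combines the perturbed test function method [14] with the two-point description of velocity from discrete mechanics [15]. The second uses thin sheets that rotate rays, an idea from optics [16], and is related in spirit to the emergence of torsion from dislocations [17]. The focusing property of the round sphere, known in optics as Maxwell's fish-eye, lets us build these sheets with bounded mass matrices.

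## II. Problem Statement

Let $Q$ be a closed connected manifold of dimension $n$. A fixed background metric defines pointwise norms $|\cdot|$ and Sobolev norms $\|\cdot\|_s$, where $\|\cdot\|_0$ is the $L^2$ norm. States are $x=(q,v)\in TQ$, and $\pi(x)=q$.

A *model* $\theta=(M_\theta,U_\theta,B_\theta)$ consists of a smooth mass metric, a smooth potential, and a smooth input matrix whose $k$ columns are one-forms. To include gravity we allow multivalued potentials. Thus $dU_\theta$ is a closed one-form, written $dU_\theta=dV_\theta+\alpha_\theta$ with $V_\theta$ a function and $\alpha_\theta$ harmonic. In velocity form, Hamilton's equations are

$$\dot q=v,\qquad M_\theta\nabla^\theta_v v=B_\theta u-dU_\theta, \tag{1}$$

where $\nabla^\theta$ is the Levi-Civita connection of $M_\theta$.

The main example is $Q=\mathbb T^3\times SO(3)$, with $q=(p,R)$ and $v$ identified with the body twist $\zeta\in\mathbb R^6$. Here $\alpha_\theta$ is a uniform force field. This covers all $SE(3)$ models that are translation invariant, or periodic in position with any fixed period.

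For a constant input $u$, let $X_\theta$ and $\phi_\theta^t$ be the vector field and flow of (1). The flow preserves the Liouville measure $\det M_\theta\,dq\,dv$. The energy $E_\theta=\frac12M_\theta(v,v)+V_\theta$ satisfies

$$X_\theta E_\theta=(B_\theta u-\alpha_\theta)(v). \tag{2}$$

The true system, or *plant*, is a model $(M,U,B)$. We denote its connection, vector field, flow, and Liouville measure by $\nabla$, $X$, $\phi^t$, and $dx$. The Liouville measure of $\theta$ is then $j_\theta\,dx$, where $j_\theta=\det(M^{-1}M_\theta)$.

For $\Lambda\ge1$, let $\mathcal M_\Lambda$ be the class of models with

$$\Lambda^{-1}|v|^2\le M_\theta(v,v)\le\Lambda|v|^2,\qquad |V_\theta|,\ |\alpha_\theta|,\ |B_\theta|\le\Lambda. \tag{3}$$

These bounds restrict only the outputs of the networks. As in [1], a model is scored by its one-step loss at a fixed sampling step $h$:

$$\mathcal L(\theta)=\mathbb E_{x,u}\big[e_u(x)^2\big],\qquad e_u(x)=\operatorname{dist}\big(\phi_\theta^h(x),\phi^h(x)\big), \tag{4}$$

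where $\operatorname{dist}$ is a Riemannian distance on $TQ$.

**Assumption 1.** The state $x$ and input $u$ are independent and have compactly supported laws. The covariance of $u$ is nonsingular. The state has a bounded density, which is bounded away from zero on $\mathcal B=\{|v|\le3\Lambda\}$.

**Assumption 2.** For each $u$ in the support of its law, the plant map $\Gamma_u(x)=(q,\pi\phi^h(x))$ embeds $\mathcal B$ in $Q\times Q$.

Assumption 2 excludes aliasing and places no condition on the learned model. It holds for all small $h$, because $\pi\phi^h(x)=q+hv+O(h^2)$ in $C^1$ in local coordinates.

By (2) and (3), learned trajectories that start in the data have speed bounded on $[0,h]$, uniformly over $\mathcal M_\Lambda$. In particular, $e_u$ is uniformly bounded. Constants $C$ may change from line to line and may depend on the plant, $\Lambda$, $h$, and the data law. They never depend on the learned model $\theta$.

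**Problem 1.** Determine the possible limits of models in $\mathcal M_\Lambda$ as $\mathcal L\to0$. Bound the error in their power balance in terms of $\mathcal L$, and derive a safety guarantee from $\mathcal L$ alone.

## III. Energy Balance of Learned Hamiltonian Dynamics

### A. Storage models

Passivity-based control needs the learned energy to account correctly for the work done on the *plant*. We give this property a name.

**Definition 1.** A model $\theta'=(M',U',B')$ is a *storage model* if
$$\frac{d}{dt}\Big[\frac12M'(v,v)+U'\Big]=(B'u)(v)$$
along every plant trajectory, for every input. It is *volume-preserving* if $\det(M^{-1}M')$ is constant.

For a symmetric two-tensor $T$, let $DT$ be the cubic form $DT(v)=(\nabla_vT)(v,v)$. Along the plant,

$$\frac{d}{dt}\,\frac12T(v,v)=\frac12DT(v)+\big(TM^{-1}(Bu-dU)\big)(v). \tag{5}$$

Hence $\theta'$ is a storage model exactly when

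$$DM'=0,\qquad dU'=M'M^{-1}dU,\qquad B'=M'M^{-1}B. \tag{6}$$

The first condition says that $M'$ is a Killing tensor. It is weaker than $\nabla M'=0$, so the dynamics (1) of a storage model may differ from those of the plant. We compare models using

$$\rho(\theta,\theta')=\|M_\theta-M'\|_0+\|dU_\theta-dU'\|_{-1}+\|B_\theta-B'\|_{-1}.$$

The middle term is equivalent to the $L^2$ distance between $V_\theta$ and $V'$ modulo constants, plus the distance between the harmonic parts.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are $C,\varepsilon_0>0$ such that every $\theta\in\mathcal M_\Lambda$ satisfies the following, with $\varepsilon=\sqrt{\mathcal L(\theta)}$.

(a) If $c_\theta$ is the mean of $j_\theta$, then

$$\|j_\theta-c_\theta\|_0+\|DM_\theta\|_{-1}+\|dU_\theta-M_\theta M^{-1}dU\|_{-1}+\|B_\theta-M_\theta M^{-1}B\|_{-1}\le C\varepsilon. \tag{7}$$

(b) If $\varepsilon\le\varepsilon_0$, there is a storage model $\theta'$ with $\rho(\theta,\theta')\le C\varepsilon$.

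The exponent cannot be improved. Suppose the plant satisfies (3) strictly, and take a smooth $T$ with $DT\ne0$. Then $(M+sT,U,B)$ has loss $O(s^2)$, while its distance from the storage models is at least a positive multiple of $|s|$.

For a generic mass metric with $n\ge2$, the only Killing two-tensors are multiples of $M$ [18]. In that case Thm. 1 identifies the plant up to one scale factor, at rate $\sqrt{\mathcal L}$.

### B. Stability analysis

The difficulty is that $X_\theta-X$ may be arbitrarily large, and the loss does not see the motion between samples. We therefore replace a test function of the instantaneous velocity by a function of two successive configurations. Its derivative along the learned flow involves velocities and no accelerations.

**Lemma 1.** Let $\chi$ be smooth on $TQ$ and supported in $\{|v|\le1\}$. For every $\theta\in\mathcal M_\Lambda$ and every data input $u$, there is a smooth $\tilde\chi$ supported in $\mathcal B$ with

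$$|\tilde\chi-\chi|+|X_\theta\tilde\chi-X\chi|\le C_\chi\,e_u\quad\text{on }\mathcal B. \tag{8}$$

*Proof.* Define $\hat\chi=\chi\circ\Gamma_u^{-1}$ on $\Gamma_u(\mathcal B)$ and extend it by zero to $Q\times Q$. By Assumption 2 it is smooth, with bounds uniform in $u$. For $x=(q,v)$ and $y=(q',v')$, put $G(x,y)=d\hat\chi_{(q,q')}(v,v')$, and let $\chi_\theta(x)=\hat\chi(q,\pi\phi_\theta^hx)$.

Both flows satisfy $\dot q=v$, and each commutes with its own time-$h$ map. Therefore, on $\mathcal B$,

$$\chi(x)=\hat\chi(q,\pi\phi^hx),\qquad X\chi(x)=G(x,\phi^hx),\qquad X_\theta\chi_\theta(x)=G(x,\phi_\theta^hx).$$

All speeds involved are bounded, so $\hat\chi$ and $G$ are Lipschitz on the relevant sets. This proves (8) for $\chi_\theta$.

It remains to cut off states outside the data. Fix a smooth $\vartheta$ equal to $1$ on $(-\infty,2\Lambda]$ and to $0$ on $[3\Lambda,\infty)$, and set $\tilde\chi=\vartheta(E_\theta)\chi_\theta$. By (3), $\vartheta(E_\theta)$ equals $1$ near the support of $\chi$ and vanishes for $|v|\ge\sqrt8\,\Lambda$. Consequently,

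$$\tilde\chi-\chi=\vartheta(E_\theta)(\chi_\theta-\chi),$$
$$X_\theta\tilde\chi-X\chi=\vartheta(E_\theta)(X_\theta\chi_\theta-X\chi)+\vartheta'(E_\theta)(X_\theta E_\theta)(\chi_\theta-\chi).$$

By (2), $X_\theta E_\theta$ is bounded on $\mathcal B$, and (8) follows. ∎

*Proof of Thm. 1(a).* Fix $u$ and let $\varepsilon_u^2=\int_{\mathcal B}e_u^2\,dx$. Assumption 1 gives $\mathbb E\,\varepsilon_u^2\le C\varepsilon^2$.

Take $a\in C^\infty(Q)$, a function $\chi$ as in Lemma 1, and $f\in\{1,E_\theta\}$. Invariance of $j_\theta\,dx$ gives

$$0=\int X_\theta(fa\tilde\chi)\,j_\theta\,dx=\int\big[(X_\theta f)\,a\tilde\chi+f\,da(v)\,\tilde\chi+fa\,X_\theta\tilde\chi\big]\,j_\theta\,dx.$$

The functions $f$, $X_\theta f$, and $j_\theta$ are uniformly bounded on $\mathcal B$. By (8) and the Cauchy–Schwarz inequality,

$$\Big|\int\big[(X_\theta f)\,a\chi+f\,X(a\chi)\big]\,j_\theta\,dx\Big|\le C_\chi\,\varepsilon_u\|a\|_1. \tag{9}$$

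We use the following observation twice. Suppose $P(q,v)$ is a polynomial of degree at most three in $v$, and $|\int Pa\chi\,dx|\le C_\chi\varepsilon_u\|a\|_1$ for all such $a$ and $\chi$. Then every coefficient of $P$ has $H^{-1}$ norm at most $C\varepsilon_u$. Indeed, in a chart take $\chi=b(q)\chi_0(v)/\det M(q)$, where $b$ belongs to a finite partition of unity. Let $\chi_0$ range over a basis of bump functions, supported near $v=0$, that is dual to the monomials of degree at most three.

First let $f=1$. Since $X$ preserves $dx$, the integral in (9) equals $-\int dj_\theta(v)\,a\chi\,dx$. Hence $\|dj_\theta\|_{-1}\le C\varepsilon_u$. Since $Q$ is closed and connected, $\|j_\theta-c_\theta\|_0\le C\varepsilon_u$.

Now let $f=E_\theta$. The last estimate allows us to replace $j_\theta$ in (9) by the constant $c_\theta\ge1/C$. After integration by parts, the observation applies to $P=X_\theta E_\theta-XE_\theta$. By (2) and (5),

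$$P=\big[(B_\theta-M_\theta M^{-1}B)u-(dU_\theta-M_\theta M^{-1}dU)\big](v)-\tfrac12DM_\theta(v).$$

Thus $DM_\theta$ and the one-form in brackets both have $H^{-1}$ norm at most $C\varepsilon_u$. Square these bounds and average over $u$. The second-moment matrix of $(1,u)$ is positive definite, so each coefficient of the affine function of $u$ in brackets is bounded separately. This gives (7). ∎

*Proof of Thm. 1(b).* The symbol of $D$ sends $T$ to the cubic form $\xi(v)T(v,v)$, and is injective for $\xi\ne0$. Hence $I+D^*D$ is elliptic, and its inverse $\mathcal R$ maps $H^s$ boundedly to $H^{s+2}$. From $T-\mathcal RT=\mathcal RD^*DT$ we obtain

$$\|T-\mathcal RT\|_0\le C\|DT\|_{-1}. \tag{10}$$

On $L^2$, the operator $\mathcal R$ is a compact positive contraction whose fixed space is $\ker D$. So $\ker D$ is a finite-dimensional space of smooth tensors, and $1$ is isolated from the rest of the spectrum. By (7) and (10), the orthogonal projection $T_0$ of $M_\theta$ onto $\ker D$ satisfies $\|M_\theta-T_0\|_0\le C\varepsilon$.

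Since $dU_\theta$ is closed, (7) also gives $\|d(T_0M^{-1}dU)\|_{-2}\le C\varepsilon$. The map $T\mapsto d(TM^{-1}dU)$ is linear on the finite-dimensional space $\ker D$. Its kernel therefore contains some $M'$ with $\|M'-T_0\|_0\le C\varepsilon$. Define the closed form $dU'$ and the matrix $B'$ by (6). Then (7) gives $\rho(\theta,\theta')\le C\varepsilon$.

Finally, $M'$ lies in a bounded subset of $\ker D$, so it is uniformly Lipschitz. It is within $C\varepsilon$ in $L^2$ of a tensor bounded below by $\Lambda^{-1}$. For small $\varepsilon$ this forces $M'\ge(2\Lambda)^{-1}$ everywhere. ∎

## IV. Limits of Learned Hamiltonian Dynamics

Thm. 1 recovers the power balance and the phase-space volume, but not the equations of motion. The next result shows that nothing more can be recovered.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) Every sequence in $\mathcal M_\Lambda$ whose loss tends to zero has a subsequence converging in $\rho$ to a volume-preserving storage model.

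(b) There is an absolute constant $\Lambda_1$ with the following property. For every volume-preserving storage model $(M',U',B')\in\mathcal M_{\Lambda/\Lambda_1}$, there are models $\theta_i=(M_i,U',B')\in\mathcal M_\Lambda$ with $\mathcal L(\theta_i)\to0$, such that $M_i=M'$ outside closed sets whose volume tends to zero.

*Proof.* For (a), the storage models constructed in Thm. 1(b) lie in a bounded subset of a finite-dimensional space, and their masses are bounded below by $(2\Lambda)^{-1}$. A subsequence therefore converges to a storage model $\theta'$. Along it, $j_\theta\to\det(M^{-1}M')$ in $L^2$, and this limit is constant by (7). For (b), see the Appendix. ∎

The models in (b) can be replaced by neural networks, with a slightly larger bound $\Lambda$, because networks approximate smooth functions together with their first derivatives [19].

Call a limit *spurious* if its own dynamics (1) differ from those of the plant. Spurious limits require at least three degrees of freedom and steep models.

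**Proposition 1.** In Thm. 2(a), the limit is not spurious if $n\le2$. It is also not spurious if $K_\theta\sqrt{\mathcal L(\theta)}\to0$ along the sequence, where $K_\theta=1+\|M_\theta\|_1+\|V_\theta\|_1$.

*Proof.* The case $n\le2$ is part of Lemma 3 in the Appendix. For the second case, take $b\in C_c^\infty(TQ)$ and $\chi$ as in Lemma 1. By invariance of $j_\theta\,dx$,

$$\int b\,(X_\theta\chi-X\chi)\,j_\theta\,dx=\int\big[(X_\theta b)(\tilde\chi-\chi)+b\,(X_\theta\tilde\chi-X\chi)\big]\,j_\theta\,dx=O(K_\theta\varepsilon_u).$$

In coordinates, each term on the left is a fixed smooth function, times a smooth function of $M_\theta$, times $1$ or an entry of $\partial M_\theta$, $dU_\theta$, or $B_\theta$. Let $\theta'$ be given by Thm. 1(b). Replacing the undifferentiated $M_\theta$ by $M'$ costs $O(K_\theta\varepsilon)$. Replacing the last factor by that of $\theta'$ then costs $O(\varepsilon)$.

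In the limit, $X_{\theta'}\chi=X\chi$ for all such $\chi$ and all data inputs. Both vector fields are polynomial in $v$ and affine in $u$, so they coincide. ∎

## V. Safe Navigation from the Validation Loss

We now take $Q=\mathbb T^3\times SO(3)$, write all tensors in the body frame, and lift trajectories to $SE(3)$. Assumptions 1 and 2 remain in force.

### A. Smoothing the learned model

Suppose $\mathcal L(\theta)\le\varepsilon^2$ with $0<\varepsilon\le1$. Fix $\kappa\in(0,1)$, on which the constants may now depend, and set $\delta=\varepsilon^\kappa$ and $\lambda=(\delta/\varepsilon)^{1/5}$. Let $\Pi_\lambda$ project each matrix entry onto the Laplace eigenfunctions with eigenvalue at most $\lambda^2$. Define

$$\bar M=\Pi_\lambda M_\theta,\qquad \bar f=\Pi_\lambda\,dU_\theta,\qquad \bar B=\Pi_\lambda B_\theta.$$

This step uses no knowledge of the plant.

**Lemma 2.** For small $\varepsilon$, we have $\bar M\ge(2\Lambda)^{-1}$, $\|\bar M\|_{C^1}\le C$, and

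$$\|D\bar M\|_\infty+\|\bar f-\bar MM^{-1}dU\|_\infty+\|\bar B-\bar MM^{-1}B\|_\infty\le C\delta. \tag{11}$$

*Proof.* Fix an integer $N\ge5\kappa/(1-\kappa)$, so that $\lambda^{-N}\le\delta$. If $\|F-F^\circ\|_s\le C\varepsilon$ and $\|F^\circ\|_{s+5+N}\le C$, then

$$\|\Pi_\lambda F-F^\circ\|_{s+5}\le C(\lambda^5\varepsilon+\lambda^{-N})\le C\delta.$$

Let $M^\circ=\mathcal R^{N+3}M_\theta$, which is bounded in $H^{N+5}$. By (7), (10), and a telescoping sum, $\|M_\theta-M^\circ\|_0\le C\varepsilon$. Hence also $\|DM^\circ\|_{-1}\le C\varepsilon$. Apply the displayed estimate with $(F,F^\circ,s)$ equal to each of

$$(M_\theta,M^\circ,0),\quad(0,DM^\circ,-1),\quad(dU_\theta,M^\circ M^{-1}dU,-1),\quad(B_\theta,M^\circ M^{-1}B,-1).$$

In dimension six, $H^4\subset C^0$ and $H^5\subset C^1$. This gives (11) and the $C^1$ bound. The lower bound follows as in Thm. 1(b). ∎

By (5) and (11), the plant satisfies, at every state and for every input,

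$$\begin{aligned}\bar M\nabla_vv&=\bar Bu-\bar f+O(\delta)(1+|u|),\\ \tfrac{d}{dt}\tfrac12\zeta^\top\bar M\zeta&=\zeta^\top(\bar Bu-\bar f)+O(\delta)(1+|u|+|\zeta|^2)|\zeta|.\end{aligned} \tag{12}$$

This power balance holds also for underactuated bodies, and at speeds absent from the data.

### B. Safety analysis

Suppose now that $k=6$ and $B(q)$ is invertible. Given a reference position $g(t)$ and gains $k_p,k_R,k_d>0$, define the desired potential and its differential:

$$\Phi=\frac{k_p}2|p-g|^2+\frac{k_R}2\operatorname{tr}(I-R),\qquad \mathbf e=\begin{bmatrix}k_pR^\top(p-g)\\ \frac{k_R}{2}(R-R^\top)^\vee\end{bmatrix},$$

where $\vee$ identifies skew matrices with vectors. We use classical potential shaping with damping [20], together with the learned closed-loop energy:

$$u=\bar B^{-1}(\bar f-\mathbf e-k_d\zeta),\qquad W=\tfrac12\zeta^\top\bar M\zeta+\Phi. \tag{13}$$

Unlike the controller of [1], this law does not cancel the learned Coriolis terms, which Thm. 2 shows may be wrong.

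**Theorem 3.** Let $B$ be invertible, and fix the gains, $\kappa\in(0,1)$, and $W_0<2k_R$. There are $C,s_0>0$ such that the following holds for every $\theta\in\mathcal M_\Lambda$ with $\mathcal L(\theta)\le\varepsilon^2$. If $g$ is $s$-Lipschitz, $\delta+s\le s_0$, and $W(0)\le W_0$, then the plant under (13) satisfies

$$\sqrt{W(t)}\le\min\{1,Ce^{-t/C}\}\sqrt{W(0)}+C(\delta+s)\qquad\text{for all }t\ge0. \tag{14}$$

In particular, the body avoids every obstacle that stays farther than $\sqrt{2W(0)/k_p}+C(\delta+s)$ from the reference.

*Proof.* Fix $W_1\in(W_0,2k_R)$ and work on $\{W\le W_1\}$. There, $|\mathbf e|^2$ is comparable to $\Phi$, because for rotation angle $\varphi$ their rotational parts are $k_R^2\sin^2\varphi$ and $k_R(1-\cos\varphi)$. By (11), $\bar B^{-1}$ and $u$ are bounded. Substituting (13) into (12) gives

$$\dot W\le-k_d|\zeta|^2+C(\delta+s)\sqrt W,$$
$$\tfrac d{dt}(\mathbf e^\top\zeta)\le-\mathbf e^\top\bar M^{-1}\mathbf e+C|\zeta|^2+C|\mathbf e||\zeta|+C(\delta+s)\sqrt W.$$

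The second line uses $\frac d{dt}\,d\Phi(v)=(\nabla_vd\Phi)(v)+d\Phi(\nabla_vv)+O(s|v|)$. The first line implies

$$\sqrt{W(t)}\le\sqrt{W(0)}+Ct(\delta+s).$$

As in [1], add a cross term and let $\mathcal V=W+\mu\,\mathbf e^\top\zeta$. For a small fixed $\mu>0$, Young's inequality gives $W/2\le\mathcal V\le2W$ and $\dot{\mathcal V}\le-2c\mathcal V+C(\delta+s)\sqrt{\mathcal V}$ with $c>0$. Hence

$$\sqrt{W(t)}\le2e^{-ct}\sqrt{W(0)}+C(\delta+s).$$

Use the first bound for $t\le c^{-1}\log2$ and the second afterwards. This proves (14) as long as $W\le W_1$. For small $s_0$, (14) keeps $W$ strictly below $W_1$, so it holds for all time. The last claim follows from $k_p|p-g|^2\le2W$. ∎

This argument does not use Thm. 1(b) or the spectral gap behind it. Its constants depend on the plant only through bounds on finitely many derivatives of $M^{\pm1}$, $dU$, $B^{\pm1}$, and $\Gamma_u^{-1}$.

**Corollary 1.** Let $B$ be invertible. Let $\hat{\mathcal L}$ be the average loss of $\theta\in\mathcal M_\Lambda$ on $N_{\rm val}$ independent samples not used in training, and for $\beta\in(0,1)$ set

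$$\varepsilon^2=2\hat{\mathcal L}+\frac{C\log(1/\beta)}{N_{\rm val}}.$$

With probability at least $1-\beta$, the following holds whenever $\varepsilon$ is below a fixed threshold. For every obstacle set and every continuous path $r:[0,1]\to\mathbb R^3$ with clearance greater than $C\varepsilon^\kappa$, there is a reference $g$ for which (13) takes the body from rest at $(r(0),I)$ to within $C\varepsilon^\kappa$ of $r(1)$, and keeps it there, without collision.

*Proof.* The sample losses lie in a fixed interval $[0,b]$. The multiplicative Chernoff bound gives $\Pr(\hat{\mathcal L}\le\mathcal L/2)\le e^{-N_{\rm val}\mathcal L/(8b)}$. Hence $\mathcal L\le\varepsilon^2$ with probability at least $1-\beta$.

Let $g$ traverse at speed $\delta$ a polygon within $\delta$ of $r$ that has the same endpoints, and then stop. Apply Thm. 3 with $W(0)=0$. ∎

## VI. Application to Rigid-Body Inertia

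Consider a rigid body with $M=\operatorname{diag}(mI,\mathbf J)$, gravity potential $U=mg_0p_3$, and any constant $B$. Free motion conserves $|\dot p|^2$, $\omega^\top\mathbf J\omega$, and $|\mathbf J\omega|^2$. By (6),

$$M'=\operatorname{diag}(m'I,\ a\mathbf J+b\mathbf J^2),\qquad U'=m'g_0p_3,\qquad B'=M'M^{-1}B$$

is a storage model whenever $M'$ is positive definite. It is volume-preserving because $M$ and $M'$ are constant in the body frame. By Thm. 2(b), for large enough $\Lambda$ it is a limit of models with vanishing loss.

The hexarotor simulated in [1] has $\mathbf J=\operatorname{diag}(1.05,1.05,2.05)$, so that $I=(3.1\,\mathbf J-\mathbf J^2)/2.1525$. It can therefore be fitted arbitrarily well by models that give it the inertia of a *sphere* at all but a vanishing fraction of configurations.

At those configurations and zero torque, the model has $\dot\omega=0$, while the plant has $\dot\omega=\omega_3\,(e_3\times\omega)/1.05$. This difference is the model-error disturbance $\mathbf d_1$ of [1], and it does not shrink with the loss. It is orthogonal to $\omega$, however, so it does no work on the learned energy. Thm. 3 applies to these models as it does to accurate ones.

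## VII. Conclusion

For Hamiltonian models bounded in value, the mean-square prediction loss certifies a power balance and a phase-space volume. It need not certify the inertia or the Coriolis forces. The power balance is enough for safe navigation of a fully actuated body, with a clearance that follows from the validation loss.

We have not computed the constants, and we do not claim that gradient descent finds the spurious models. Proposition 1 shows that a bound on first derivatives excludes them. Measurement noise, data covering only part of the configuration space, and navigation of underactuated bodies are not treated here.

## Appendix: Proof of Thm. 2(b)

Fix a volume-preserving storage model $(M',U',B')$, on which constants may now depend. Inner products, gradients, and areas refer to $M'$, and $\nabla'$ is its Levi-Civita connection. Let $S=\nabla'-\nabla$, a symmetric tensor. By (6), the plant is

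$$\nabla'_vv=S(v,v)+M'^{-1}(B'u-dU'), \tag{15}$$

and the storage model obeys the same equation without $S$. We produce the missing term by modifying $M'$ in thin sheets.

### A. Decomposition into twists

**Lemma 3.** There are finitely many smooth functions $\varphi_i$ and smooth fields $A_i$ of skew endomorphisms such that

$$S(v,v)=\sum_i d\varphi_i(v)\,A_iv,\qquad A_i\operatorname{grad}\varphi_i=0.$$

Each $A_i$ is supported in the interior of a closed coordinate ball $K_i$ on which $d\varphi_i\ne0$. If $n\le2$, then $S=0$.

*Proof.* The condition $DM'=0$ gives $\langle v,S(v,v)\rangle=0$. Differentiating in $v$,

$$\langle w,S(v,v)\rangle+2\langle v,S(v,w)\rangle=0. \tag{16}$$

The trace of $S(w,\cdot)$ is $\frac12\,d\log\det(M^{-1}M')(w)$, which vanishes. By (16), also $\sum_kS(e_k,e_k)=0$ in an orthonormal basis. Define skew maps $T(z)$, linear in $z$, by

$$\langle w,T(z)y\rangle=\tfrac23\big[\langle w,S(z,y)\rangle-\langle y,S(z,w)\rangle\big].$$

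Then $T(v)v=S(v,v)$ by (16). Moreover, $T$ belongs to the space $\mathcal T$ of skew-valued linear maps with $\sum_kT(e_k)e_k=0$. For $n\le2$ this space is zero.

For $n\ge3$, we claim that $\mathcal T$ is spanned by its elements $z\mapsto\langle\nu,z\rangle A$ with $A$ skew and $A\nu=0$. Suppose $T\in\mathcal T$ is orthogonal to all of them. Then $\langle w,T(\nu)y\rangle=0$ whenever $w,y\perp\nu$.

Write $T_{kij}=\langle e_i,T(e_k)e_j\rangle$. It vanishes for distinct indices. Taking $\nu=e_k+e_l$, $w=e_k-e_l$, and $y=e_j$ with $k,l,j$ distinct gives $T_{kkj}=T_{llj}$. These $n-1$ equal numbers sum to zero by the trace condition. Hence $T=0$, which proves the claim.

At each point, choose a basis of $\mathcal T$ of this form. Extend each $\nu$ to a gradient, and each $A$ to a skew field annihilating that gradient. The extensions remain a basis nearby, and a partition of unity completes the proof. ∎

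### B. A ray-rotating cell with bounded mass

Write $v=(v_\perp,v_n)\in\mathbb R^{n-1}\times\mathbb R$. The *flux* of a set of vectors based on a hypersurface is the integral of their absolute normal component.

**Lemma 4.** There is an absolute constant $\Lambda_0$ with the following property. Let $A\in\mathfrak{so}(n-1)$ with $\|A\|\le1$, let $\eta\in(0,1)$, and let $\mathcal C=[0,1]^{n-1}\times[0,\eta]$. Then there exist:

- a smooth metric $\gamma$ on $\mathbb R^n$, with eigenvalues in $[\Lambda_0^{-1},\Lambda_0]$, that is Euclidean outside a compact subset of the interior of $\mathcal C$;
- compact sets $G_+$ and $G_-$ of unit vectors entering $\mathcal C$ transversally through the interiors of the bottom and top faces, respectively, each carrying at least a fraction $1-\eta$ of the entering flux through its face.

The geodesic issued from any $v\in G_\pm$ runs through the interior of $\mathcal C$. It leaves transversally through the interior of the opposite face, with velocity within $\eta$ of $(e^{\pm A}v_\perp,v_n)$.

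*Proof.* We build one column and then pack the cell with scaled columns.

*A focusing tube.* Let $y\in\mathbb R^{n-1}$ with $|y|\le3/4$, and let $\tau\in[0,2\pi N]$ for a positive integer $N$. The map

$$(y,\tau)\mapsto2\big(y,\ \sqrt{1-|y|^2}\cos\tau,\ \sqrt{1-|y|^2}\sin\tau\big)$$

pulls the metric of the round sphere of radius two back to $\gamma_\perp+f^2d\tau^2$, where

$$\gamma_\perp=4\Big(|dy|^2+\frac{(y\cdot dy)^2}{1-|y|^2}\Big),\qquad f=2\sqrt{1-|y|^2}.$$

Let $\xi$ be the momentum conjugate to $y$. A unit-speed geodesic with $\dot\tau>0$ conserves $p_\tau=f^2\dot\tau=f\sqrt{1-\xi^\top\gamma_\perp^{-1}\xi}$.

Fix $c\in(0,1/6)$, and start at $\tau=0$ with $|y|\le\frac12-c$ and $|\xi|\le1-c$. Then $f>\sqrt3$ and $\xi^\top\gamma_\perp^{-1}\xi<\frac14$, so $p_\tau>\frac32$. Since $f\ge p_\tau$, the geodesic stays in $|y|<\frac23$. Also $|\dot y|\le\frac12$ and $\dot\tau>\frac38$, so $|dy/d\tau|<\frac43$.

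The geodesic is a great circle along which $\tau$ advances by $2\pi$ per revolution. Hence $(y,\xi)$ is $2\pi$-periodic in $\tau$. With $d(\tau)=\min\{\tau,2\pi N-\tau\}$, we obtain

$$|y(\tau)|\le\min\{\tfrac12-c+\tfrac43d(\tau),\ \tfrac23\}. \tag{17}$$

*Flat ends.* On $d(\tau)\le\tau_0$, interpolate $(\gamma_\perp,f)$ convexly to $(|dy|^2,1)$ using a cutoff function of $\tau$, so that the metric is Euclidean near both ends. With $\tau$ as time, geodesics solve Hamilton's equations for $-f\sqrt{1-\xi^\top\gamma_\perp^{-1}\xi}$.

These equations contain no $\tau$-derivative of the cutoff. Since $\gamma_\perp\ge|dy|^2$, their right-hand side is bounded independently of $\tau_0$ for $|\xi|\le1-c/2$. As $\tau_0\to0$, the modified rays therefore converge uniformly to the spherical ones. For small $\tau_0$, they satisfy (17) up to an arbitrarily small error, and they leave with $(y,\xi)$ arbitrarily close to its initial value.

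*Twisting.* Choose a smooth $w:[0,2\pi N]\to[\frac12,\frac34]$, equal to $\frac12$ near both ends, with

$$|w'|\le2,\qquad w\ge\min\{\tfrac12+\tfrac43d,\ \tfrac34\}-\tfrac c2.$$

By (17), for small $\tau_0$ our rays stay in a compact subset of $\{|y|<w(\tau)\}$. Choose a smooth $\psi$ with $|\psi'|\le1$, equal to $0$ near the bottom and to $1$ near the top. The map

$$(y,\tau)\mapsto\Big(\frac{e^{\psi(\tau)A}y}{2w(\tau)},\ \tau\Big)$$

sends $\{|y|<w(\tau)\}$ onto a straight column of radius $\frac12$. Its derivative and inverse derivative are bounded by absolute constants. It is the identity near the bottom and the rotation $e^A$ near the top.

Push the metric forward to the column. Then interpolate it convexly to the Euclidean metric near the lateral wall, away from our rays. The eigenvalue bounds are absolute, and in particular independent of $N$, $c$, and $\tau_0$. For small $\tau_0$, every chosen ray crosses the column and is rotated by $e^A$ up to an error $\eta$.

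*Packing.* Scaled to height $\eta$, the column has radius $\eta/(4\pi N)$. By Vitali's theorem, finitely many disjoint closed discs with such radii cover all but $\eta/2$ of $(0,1)^{n-1}$. Place a column on each disc.

The flux measure on the bottom face is $dy\,d\xi$, so for small $c$ the chosen rays form the required set $G_+$. Reversing their exit vectors gives $G_-$, which has the same flux by Liouville's theorem. ∎

### C. Construction of the models

Fix a small spacing $\ell>0$ and put $\eta=\ell^2$. Let

$$\Sigma_i=K_i\cap\{\varphi_i\in c_i+\ell\mathbb Z\},\qquad\Sigma=\bigcup_i\Sigma_i.$$

The area of $\Sigma$ is $O(1/\ell)$. Choose the offsets $c_i$ successively so that $\Sigma_i$ meets $\partial K_i$ and each earlier $\Sigma_j$ in zero area. This excludes only countably many values at each step.

Let $q_0\in\Sigma_i$ lie in the interior of $K_i$ and on no other $\Sigma_j$. Choose coordinates $z$ centered at $q_0$ in which $M'(q_0)=I$, the level set is $\{z_n=0\}$, and $\varphi_i$ increases with $z_n$. Then $A_i(q_0)\in\mathfrak{so}(n-1)$.

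Take $\gamma$ from Lemma 4 with $A=\ell A_i(q_0)$. In the cell $r\mathcal C$, replace $M'$ by $M'(z)+\gamma(z/r)-I$. Call an entering vector *good* if its rescaled base point and direction belong to $G_\pm$ and its speed is at least $\eta$. Throughout, we consider only speeds below the uniform bound of Sec. II.

After rescaling position and time by $r$, the equations of motion in the cell converge as $r\to0$ to the geodesic equations of $\gamma$, uniformly over data inputs. By compactness and transversality, all sufficiently small $r\le\eta$ have the following properties.

1. The new metric lies between $M'/(2\Lambda_0)$ and $2\Lambda_0M'$, and the cell meets $\Sigma$ exactly in its bottom face.
2. A trajectory entering with a good vector $(q,v)$ leaves through the opposite face within time $\eta$, in a state within $C\eta$ of $(q,e^{\pm\ell A_i(q)}v)$. The sign is $+$ for upward crossings.
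3. The entering vectors that are not good, including all those on the side faces, have flux at most $C\eta$ times the area of the bottom face.

We use Vitali's theorem for Hausdorff measure [21, Thm. 1.10]. It states that if every point of a measurable set lies in arbitrarily small members of a family of closed sets, then there is a disjoint subfamily that either covers the set up to zero $(n-1)$-dimensional measure or has $\sum\operatorname{diam}^{n-1}=\infty$.

For our cells the second alternative is impossible, since $\operatorname{diam}^{n-1}$ is comparable to the area of the bottom face. So finitely many disjoint cells cover all of $\Sigma$ except an area $\eta$.

Let $M_\ell$ be the resulting smooth metric, and let $\theta_\ell=(M_\ell,U',B')$. With $\Lambda_1=2\Lambda_0$, we have $\theta_\ell\in\mathcal M_\Lambda$. The cells have total volume $O(\eta^2/\ell)$, which tends to zero.

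### D. Convergence of the loss

Fix a data input. The initial law is bounded by a constant times the invariant measure $j_{\theta_\ell}\,dx$, and $j_{\theta_\ell}$ is bounded above and below. Two facts follow.

First, the probability of lying in a cell at a given time is at most $C$ times the volume of the cells. Second, for a set $Z$ of vectors based on a hypersurface, the expected number of visits to $Z$ during $[0,h]$ is at most $C$ times the flux of $Z$. The second fact is the area formula for the map $(t,x)\mapsto\phi_{\theta_\ell}^{-t}(x)$ on $[0,h]\times Z$.

Call a trajectory *regular* if it meets all of the following conditions.

- It lies outside the cells at times $0$ and $h$. This fails with probability $O(\eta^2/\ell)$.
- It avoids the uncovered part of $\Sigma$. This fails with probability $O(\eta)$.
- It reaches cells only with good vectors. This fails with probability $O(\eta/\ell)$.
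- It crosses cells at most $\ell^{-3/2}$ times. The expected number of crossings is $O(1/\ell)$, so this fails with probability $O(\ell^{1/2})$.

Thus a trajectory is regular with probability $1-O(\ell^{1/2})$.

Let $\sigma_i\in[0,\ell)$ be the remainder of $\varphi_i-c_i$ modulo $\ell$. Along a regular trajectory, define

$$\hat v=v+\sum_i\sigma_i(q)A_i(q)v=v+O(\ell).$$

Away from $\Sigma$, the field $\sigma_iA_i$ is smooth, with derivative $d\varphi_i\otimes A_i+O(\ell)$. Outside the cells, the trajectory follows the storage model. Lemma 3 therefore gives

$$\dot q=\hat v+O(\ell),\qquad\nabla'_{\dot q}\hat v=S(\hat v,\hat v)+M'^{-1}(B'u-dU')+O(\ell).$$

This is the plant equation (15) with an error $O(\ell)$.

In an upward crossing of a cell on $\Sigma_i$, the velocity changes by $\ell A_iv+O(\ell^2)$, while $\sigma_i$ drops from $\ell$ to $O(\ell^2)$. These changes cancel in $\hat v$ up to $O(\ell^2)$. The other terms $\sigma_jA_jv$ also change by $O(\ell^2)$, because the cell misses $\Sigma_j$. In a downward crossing both signs reverse.

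Each crossing thus lasts at most $\ell^2$ and moves $(q,\hat v)$ by $O(\ell^2)$. All crossings together contribute an error $O(\ell^{1/2})$. Gronwall's inequality for the smooth plant gives $e_u(x)=O(\ell^{1/2})$ on regular trajectories.

Since $e_u$ is bounded on the remaining trajectories, and all estimates are uniform in $u$, we conclude that $\mathcal L(\theta_\ell)=O(\ell^{1/2})\to0$. ∎

## References

[1] Z. Li, T. Duong, and N. Atanasov, "Robust and safe autonomous navigation for systems with learned SE(3) Hamiltonian dynamics," arXiv:2207.10840, 2022.

[2] S. Greydanus, M. Dzamba, and J. Yosinski, "Hamiltonian neural networks," NeurIPS, 2019.

[3] M. Lutter, K. Listmann, and J. Peters, "Deep Lagrangian networks for end-to-end learning of energy-based control for under-actuated systems," IROS, 2019.

[4] Y. D. Zhong, B. Dey, and A. Chakraborty, "Symplectic ODE-Net: Learning Hamiltonian dynamics with control," ICLR, 2020.

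[5] T. Duong, A. Altawaitan, J. Stanley, and N. Atanasov, "Port-Hamiltonian neural ODE networks on Lie groups for robot dynamics learning and control," arXiv:2401.09520, 2024.

[6] Y. Chen, T. Matsubara, and T. Yaguchi, "KAM theory meets statistical learning theory: Hamiltonian neural networks with non-zero training loss," AAAI, 2022.

[7] J. Hu, J.-P. Ortega, and D. Yin, "A structure-preserving kernel method for learning Hamiltonian systems," arXiv:2403.10070, 2024.

[8] C. Offen, "Machine learning of continuous and discrete variational ODEs with convergence guarantee and uncertainty quantification," arXiv:2404.19626, 2024.

[9] A. Bukowski, A. Kothari, S. Shi, and I. Rao, "Prediction is not physics: Learning and evaluating conserved quantities in neural simulators," arXiv:2605.18883, 2026.

[10] S. Müller and P. Spaeth, "Topological contact dynamics III: Uniqueness of the topological Hamiltonian and $C^0$-rigidity of the geodesic flow," arXiv:1305.6951, 2013.

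[11] A. Katok, "Ergodic perturbations of degenerate integrable Hamiltonian systems," *Math. USSR Izvestija*, vol. 7, 1973.

[12] K. Samvelyan, "Rigidity versus flexibility of the Poisson bracket with respect to the $L_p$-norm," arXiv:1610.00675, 2016.

[13] "Bayesian safety guarantees for port-Hamiltonian systems with learned energy functions," arXiv:2512.24493.

[14] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh A*, vol. 111, 1989.

[15] J. E. Marsden and M. West, "Discrete mechanics and variational integrators," *Acta Numerica*, vol. 10, 2001.

[16] A. C. Hamilton, B. Sundar, J. Nelson, and J. Courtial, "Local light-ray rotation," *J. Opt. A*, vol. 11, 2009.

[17] R. Kupferman and C. Maor, "The emergence of torsion in the continuum limit of distributed edge-dislocations," *J. Geom. Mech.*, vol. 7, 2015.

[18] B. Kruglikov and V. S. Matveev, "The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta," *Nonlinearity*, vol. 29, 2016.

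[19] K. Hornik, M. Stinchcombe, and H. White, "Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks," *Neural Networks*, vol. 3, 1990.

[20] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, 1981.

[21] K. J. Falconer, *The Geometry of Fractal Sets*. Cambridge University Press, 1985.
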